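\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zd}{\mathbb{Z}_d}
\newcommand{\Tf}{T^{\rm f}}
\newcommand{\Tb}{T^{\rm b}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{On the Number of Bits Needed\\ for a Capacity Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many extra bits, counted over a whole block of length $n$, it takes to increase the capacity of a memoryless network. For every odd $d\ge3$ we construct a finite-alphabet memoryless network with one multicast message for which the answer is $\Theta(n^{1/d})$, under both average and maximal error. No helper, even one that sees the entire network, gains anything with $o(n^{1/d})$ bits, while $O(n^{1/d})$ bits on one edge strictly increase the capacity. Without extra bits, the best probability of correct decoding is $2^{-\Theta(n^{1/d})}$ on an interval of rates above capacity. Thus the strong converse can hold without holding exponentially.
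\end{abstract}

\section{Introduction}

The {\em edge removal problem} \cite{HEJ,JEH} asks how much capacity a network loses when one of its edges is deleted. Its most delicate form concerns edges whose rate is zero in the limit. Noorzad, Effros, and Langberg \cite{NEL} showed that such an edge can change the maximal-error capacity region of a memoryless network. Langberg and Effros \cite{LE} showed that one bit over all time can already do so. They left open whether the average-error capacity of a memoryless network can be discontinuous in the capacity of an edge.

For a two-user multiple access channel with a cooperation facilitator, negligible cooperation does not change the average-error sum-capacity \cite{NLE}, although one bit can improve the second-order term \cite{KEL}. For general networks, Kosut and Kliewer \cite{KK} arranged the possible behaviors in a hierarchy. The {\em weak} edge removal property says that $o(n)$ extra bits never help. The {\em very weak} property says that sufficiently slowly growing numbers of bits do not help. They proved that for finite-alphabet memoryless networks the first is equivalent to the exponentially strong converse, and that the second follows from the ordinary strong converse.

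A wide range separates one bit from $o(n)$ bits, and it is not clear that a memoryless network can distinguish points inside it. Such a network has no built-in time scale. One might therefore expect a dichotomy: either boundedly many bits help, or only a linear number does. Holmgren and Yang \cite{HY} proved a dichotomy of this kind for parallel repetition of no-signaling games. Logarithmic thresholds are known for channels controlled by an adversary \cite{GGZ}, but those channels are not memoryless.

In this work we show that the dichotomy is false. For every odd $d\ge 3$ we give a finite-alphabet memoryless network and determine both its capacity and the order of the number of bits needed to exceed it, which is $n^{1/d}$. The networks satisfy the strong converse and violate the exponentially strong converse. To our knowledge they are the first finite-alphabet memoryless networks shown to do so. They also settle the average-error discontinuity question of \cite{LE}. Section~\ref{sec:model} gives the model, and Section~\ref{sec:main} gives the construction and proofs.

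The exponent comes from a fact about permutations. Our network contains $d$ nodes arranged in a cycle, each of which inspects a common collection of random cards in an order chosen by the code. Two neighbors must obtain the same record from almost every card. We show that the help this requires is governed by the longest common subsequence of their two orders. On an odd cycle, some pair of neighbors has a common subsequence of length about $n^{1/d}$, and this is tight. For $d=3$ that fact is due to Beame and Huynh-Ngoc \cite{BH}; we adapt the labeling argument and the lexicographic orders presented in \cite{BBH}. Most of our work goes into showing that every code of nearly full rate has such orders and must pay for their common subsequences.

The networks are built for the purpose, the capacity jump is small, and we do not compute its size. They use noise and multi-input channels, so our results do not address network coding.

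\section{Model}
\label{sec:model}

We follow the model of \cite{LE}, with a single message. Logarithms are binary and $[m]=\{1,\dots,m\}$. For a string $x$ and a set $K$ of positions, $x_K$ is the restriction of $x$ to $K$.

\subsection{Networks}

A {\em memoryless network} has finitely many nodes, each with a finite input alphabet and a finite output alphabet. In each time slot every node supplies an input, and the outputs are drawn from a fixed conditional distribution given these inputs. A {\em 1-bit channel} carries one bit from one node to another, once, in a slot fixed by the code.

\subsection{Codes}

A {\em source} node holds a message $M$, uniform on a set $\cM$, which is demanded by a set of {\em receivers}. In a blocklength-$n$ code, each node's input is a function of its earlier outputs and, for the source, of $M$. The code {\em succeeds} if every receiver decodes $M$ after $n$ slots. Its rate is $\frac1n\log|\cM|$. Randomized codes do not improve the success probability, since their coins can be fixed.

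A code {\em with $k$ bits of help} may also use $k$ bits, sent at fixed times. Each may be any function of the message and of all earlier signals in the network, and each is delivered to all nodes. This includes any $k$ 1-bit channels, as well as the extra edge considered in \cite{KK}.

\subsection{Capacities}

\begin{definition}
The {\em capacity} is the supremum of the rates $R$ for which there are codes of rate at least $R$, for all large $n$, with success probability tending to one. Capacity with $k_n$ bits of help, or with $k_n$ given 1-bit channels, is defined in the same way.
\end{definition}

\begin{definition}
Let $p_n(R)$ be the largest success probability of a blocklength-$n$ code of rate at least $R$ without help. The {\em strong converse} holds if $p_n(R)\to0$ for every $R$ above capacity. The {\em exponentially strong converse} holds if the convergence is exponential in $n$ for every such $R$.
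\end{definition}

\subsection{Remarks}

These are average-error definitions. The codes that establish our capacity lower bounds have zero error, so the capacity statements below hold for maximal error as well.

Help can be guessed \cite[Lemma 6]{KK}. Suppose a code with $k$ bits of help succeeds with probability $p$. For some $k$-bit string, the probability that the help equals this string and the code succeeds is at least $2^{-k}p$. If all nodes assume that string, we obtain a code without help whose success probability is at least $2^{-k}p$.

\section{Main result}
\label{sec:main}

We first describe the network. It depends on integers $d\ge2$ and $r\ge6$.

A {\em table} is a string of four bits $(a_0,a_1,b_0,b_1)$. Its four {\em records} are the strings $T=(\alpha,\beta,a_\alpha,b_\beta)$, for $\alpha,\beta\in\{0,1\}$. Put
\begin{equation}
\label{eq:FG}
F(T)=(\alpha,\beta\oplus a_\alpha),\qquad G(T)=(\beta,\alpha\oplus b_\beta).
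\end{equation}
For each table, both $F$ and $G$ map its records bijectively onto $\{0,1\}^2$. A {\em forward probe} with query $y$ returns the record with $F(T)=y$, and a {\em backward probe} returns the record with $G(T)=y$. (This is a two-round Feistel network, run in either direction.) Either probe reads just the two bits $a_\alpha,b_\beta$. A {\em card} consists of $d$ tables indexed by $\Zd$. We view it as a binary string indexed by a set $\Omega$ of size $4d$.

The following nodes supply inputs in each slot.
\begin{itemize}
\item The {\em source} supplies $Z\in\{0,1\}^r$. We write $Z=(Y,U,Z')$, with parts of $2$, $4$, and $r-6$ bits.
\item The {\em switch} supplies ``on'' or ``off.''
\item The {\em keeper} supplies $d$ cards $X^p$, $p\in\Zd$.
\item The {\em selector} supplies $d$ signs $B^p\in\{\pm1\}$, $p\in\Zd$.
\item {\em Prober} $p$, for $p\in\Zd$, supplies a forward query and a backward query.
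\end{itemize}
The cooperation facilitator (CF) and the receivers supply no inputs. The source and the switch get no outputs.

If the switch is off, every receiver gets $Z$, except that the all-ones word is delivered as the all-zeros word. The other nodes get nothing.

If the switch is on, the channel draws a uniform card $x$ and an independent uniform sign $s$. It probes $X^p$ with the queries of prober $p$, forward in table $p$ and backward in table $p-1$. Thus table $e$ yields a forward record $\Tf_e$ for prober $e$ and a backward record $\Tb_e$ for prober $e+1$. The outputs are as follows.
\begin{itemize}
\item The keeper gets $x$, the selector gets $s$, and the CF gets $(x,Z)$.
\item Each prober gets $Z$ and its own two records.
\item For each $e\in\Zd$, an {\em agreement receiver} gets
\[
(\Tb_e,\ U\oplus \Tf_e,\ Z').
\]
\item For each $(p,\omega,\sigma)\in\Zd\times\Omega\times\{\pm1\}$, an {\em alignment receiver} gets $s$, the bit $X^p(\omega)\cdot1\{B^p=\sigma\}$, and the word $Z$ with $x(\omega)\cdot1\{s=\sigma\}$ added to its first bit.
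\end{itemize}
Call this network $\cN_{d,r}$, and let
\[
C=\log(2^r-1)<r .
\]
Rate $C$ is achieved by leaving the switch off.

\begin{theorem}
\label{the:main}
For every odd $d\ge3$ and all sufficiently large $r$, the network $\cN_{d,r}$ has the following properties.
\begin{enumerate}
\item[(a)] Its capacity is $C$. It remains $C$ with any $k_n=o(n^{1/d})$ bits of help.
\item[(b)] Every rate $R<r$ is achievable with zero error once $O(n^{1/d})$ 1-bit channels are added from the CF to the source. The same holds with a bit pipe of any positive rate in their place.
\item[(c)] For every $R>C$ we have $p_n(R)\le2^{-\Omega(n^{1/d})}$. For every $R\in(C,r)$,
\[
p_n(R)=2^{-\Theta(n^{1/d})}.
\]
\end{enumerate}
The implied constants may depend on $d$, $r$, and $R$.
\end{theorem}

\begin{cor}
\label{cor:main}
There is a finite-alphabet memoryless network that satisfies the strong converse and the very weak edge removal property, but neither the exponentially strong converse nor the weak edge removal property. Its average-error capacity is discontinuous at zero as a function of the rate of an added edge.
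\end{cor}

\begin{IEEEproof}
The statements on converses follow from (c). By (a), $\lceil\log n\rceil$ bits of help leave the capacity at $C$. By (b), an edge of any positive rate from the CF to the source raises it to at least $r$.
\end{IEEEproof}

We prove the theorem in three parts: a code, a converse, and their combination. The arguments also apply to even $d$, with a different outcome. We therefore put $\lambda(n)=n^{1/d}$ for odd $d$ and $\lambda(n)=1$ for even $d$.

\subsection{A code with $O(\lambda(n))$ extra bits}
\label{sec:code}

The switch is always on. The code works with batches of $N=q^d$ slots, indexed by $i\in[q]^{\Zd}$. Each index $i$ has a card $x_i$, a sign $s_i$, and a source word $Z_i=(Y_i,U_i,Z_i')$.

\subsubsection{Orders and chains}
Let $d$ be odd. Choose signs $\epsilon_{p,h}$, for $p,h\in\Zd$, by setting $\epsilon_{h+1+j,h}=(-1)^j$ for $0\le j<d$. Then $\epsilon_{e,h}=\epsilon_{e+1,h}$ exactly when $h=e$. Write $i<_pi'$ if $\epsilon_{p,h}(i'_h-i_h)>0$ at the first coordinate $h$ in which $i$ and $i'$ differ. Fixing coordinate $e$ partitions the batch into $q$ sets, which we call the {\em chains} of table $e$. On each chain, $<_e$ and $<_{e+1}$ are opposite orders.

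For even $d$, take $\epsilon_{p,h}=(-1)^p$. Then the whole batch is one chain.

\subsubsection{Queries}
Prober $p$ will be offered the cards in the order $<_p$. Fix a chain $i_1<_e\dots<_ei_\ell$ of table $e$. Define a record $T_j$ of table $e$ of $x_{i_j}$ recursively by
\begin{equation}
\label{eq:chain}
F(T_1)=Y_{i_1},\qquad F(T_j)=Y_{i_j}\oplus G(T_{j-1}).
\end{equation}
Prober $e$ can compute each of these queries from its earlier records. Prober $e+1$ meets the chain in reverse. If it is told the two bits $G(T_\ell)$, it obtains the same records by using the queries
\[
G(T_{j-1})=Y_{i_j}\oplus F(T_j).
\]
The CF knows the cards and the source words, so it can compute $G(T_\ell)$. This {\em advice} totals $2dq$ bits per batch for odd $d$, and $2d$ bits for even $d$.

\subsubsection{Schedule and decoding}
Use $J+1$ frames, each consisting of $O(q)$ preliminary slots and $N$ main slots. The main slots of frame $j\le J$ form batch $j$, and in them the source sends $rN$ message bits. In the preliminary slots of frame $j+1$, the CF sends the advice for batch $j$ to the source, which passes it to the probers through $Z$.

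In the main slots of frame $j+1$, the keeper and the selector supply the pairs $(x_i,s_i)$ of batch $j$ as $(X^p,B^p)$, in the order $<_p$. The probers query as above. In frame 1 the keeper's cards and all queries are zero, so the records are zero.

Alignment receiver $(p,\omega,\sigma)$ learns $x_i(\omega)$ for every $i$ with $s_i=\sigma$, and so recovers all the words $Z_i$. Agreement receiver $e$ sees the backward records, which are the forward records in a different order. It can therefore unmask every $U_i$, and it recovers every $Y_i$ from (\ref{eq:chain}). There are no errors.

Given $n$, take the largest $q$ for which the frames fit. The rate tends to $rJ/(J+1)$, and the CF sends at most $2dJ\lambda(n)$ bits. A bit pipe of fixed positive rate also delivers the advice within $O(q)$ slots. Choosing $J$ large proves part (b).

\subsection{The converse}

In a code without help, the switch follows a fixed schedule. Let $m$ be the number of slots in which it is on, and put
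\[
\Gamma=(n-m)C+rm .
\]

\begin{prop}
\label{prop:gap}
For each $d\ge2$ there is $\delta\in(0,1)$, independent of $r$, with the following property. If a code without help has $m\ge1/\delta$ and succeeds with probability at least $2^{-k}$, where $k\le\delta\lambda(m)$, then $\log|\cM|\le\Gamma-\delta m$.
\end{prop}

Suppose this is false. Then there is a sequence of codes with
\[
m\to\infty,\qquad k=o(\lambda(m)),\qquad \log|\cM|\ge\Gamma-o(m).
\]
All asymptotic notation in this subsection refers to this sequence, and no estimate depends on $r$. We first show that the keeper essentially offers each prober a permutation of the true cards. We then show that neighboring permutations have only short common subsequences, which is impossible.

For random strings of length $m$ over a fixed alphabet, write $A\approx A'$ if their expected Hamming distance $\E\,d_H(A,A')$ is $o(m)$. By Fano's inequality this implies $H(A|A')=o(m)$. A {\em copy of $A$ over $D$} has the same conditional law as $A$ given $D$, and is conditionally independent of the existing variables given $D$. We use two published results.
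\begin{itemize}
\item {\em Marton's inequality} \cite{Mar}. Let $A$ be a string of length $\ell$ over an alphabet of size $a$, with $H(A|D)\ge\ell\log a-\eta$. Then $A$ can be coupled with a uniform string $u$, independent of $D$, so that $\E\,d_H(A,u)\le\sqrt{\ell\eta}$.
\item {\em The Friedgut--Kalai--Naor theorem} \cite{FKN}. If $f:\{\pm1\}^m\to\{\pm1\}$ has Fourier weight at least $1-\eta$ on level one, then $f$ differs from one of the functions $\pm u_i$ on an $O(\eta)$ fraction of inputs $u$.
\end{itemize}

\subsubsection{What the receivers force}
From now on $x,s,X^p,B^p,\Tf_e,\Tb_e$ denote the sequences over the $m$ on-slots. Note that $X^p$ is a function of $x$, that $B^p$ is a function of $s$, and that the records are functions of $(M,x)$. A prober's queries are functions of $M$ and its own earlier records.

We {\em condition on success} throughout. This multiplies probabilities by at most $2^k$, so
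\[
H(M,x,s)\ge\log|\cM|+4dm+m-k .
\]
It follows that
\begin{gather*}
H(M|x,s)\ge\log|\cM|-k,\qquad H(x)\ge4dm-k,\\
H(s|x)\ge m-k,\qquad I(M;x)\le k,\qquad I(x;s)\le k .
\end{gather*}

\begin{claim}
\label{claim:rec}
Fix $p,\omega,\sigma,e$. Let $K=\{i:s_i=\sigma\}$ and $L=\{t:B^p_t=\sigma\}$. Then
\begin{align}
H(x_K(\omega)\mid X^p_L(\omega),s)&=o(m),\label{eq:A}\\
H(\Tf_e,\Tb_e\mid M)&\le2m+o(m),\label{eq:B}\\
H(\Tb_e\mid x)&\ge2m-o(m).\label{eq:C}
\end{align}
\end{claim}

\begin{IEEEproof}
The alignment receiver observes a function of $(s,X^p_L(\omega))$ and a remainder with at most $2^\Gamma$ values. Together these determine $M$, hence the source words, hence $x_K(\omega)$. By the chain rule,
\begin{equation}
\label{eq:triv}
H(x_K(\omega)\mid X^p_L(\omega),s)+\log|\cM|-k\le\Gamma ,
\end{equation}
which gives (\ref{eq:A}).

The agreement receiver observes the $4m$ bits $\Tb_e$ and a remainder with at most $2^{\Gamma-2m}$ values. These determine $M$ and hence $\Tf_e$. So $H(M,\Tf_e,\Tb_e)\le\Gamma+2m$, which gives (\ref{eq:B}). Also $H(M|x)\le H(\Tb_e|x)+\Gamma-2m$, which gives (\ref{eq:C}).
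\end{IEEEproof}

Inequality (\ref{eq:triv}) holds for every code that succeeds with probability at least $2^{-k}$. Hence every such code has $\log|\cM|\le\Gamma+k$.

\subsubsection{The keeper permutes the cards}

\begin{claim}
\label{claim:align}
There is a random variable $\Lambda$, conditionally independent of $M$ given $x$, such that $I(x;\Lambda)=o(m)$ and $\Lambda$ determines permutations $\pi_p$ of $[m]$ and cards $c^p_t$ with
\[
X^p_t=x_{\pi_p(t)}\oplus c^p_t\qquad\text{for all }p,t.
\]
\end{claim}

\begin{IEEEproof}
It suffices to treat one $p$, since the resulting variables can be drawn independently given $x$. We drop the index $p$. For a fixed $\omega$, write $\xi=x(\omega)$ and $\Xi=X(\omega)$; both lie in $\{0,1\}^m$.

{\em Step 1: the selector preserves inner products.} Suppose that $(x,s^1)$ and $(x,s^2)$ each have the law of $(x,s)$, and that $I(x;s^1,s^2)=o(m)$. Let $B^1,B^2$ be the selector's inputs on $s^1,s^2$. We show that
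\begin{equation}
\label{eq:iso}
\E\langle B^1,B^2\rangle=\E\langle s^1,s^2\rangle+o(m).
\end{equation}
Fix signs $\sigma_1,\sigma_2$. Let $K$ be the set of $i$ with $s^1_i=\sigma_1$ or $s^2_i=\sigma_2$, and define $L$ in the same way from $B^1,B^2$. We have $H(\xi|s^1,s^2)\ge m-o(m)$. Together with (\ref{eq:A}), this gives
\[
\E|K|-o(m)\le H(\xi_K|s^1,s^2)\le\E|L|+o(m).
\]
Take complements. In expectation and up to $o(m)$, each of the four sign patterns occurs in $(B^1,B^2)$ at most as often as in $(s^1,s^2)$. Both totals are $m$, so the expected counts agree up to $o(m)$. This proves (\ref{eq:iso}).

{\em Step 2: each $B_t$ follows one sign.} By Marton's inequality there is a uniform $u\in\{\pm1\}^m$, independent of $x$, with $u\approx s$. Put $g_{x,t}(u)=\E[B_t|x,u]$. Let $w_j$ be its Fourier weight on level $j$, averaged over $x$ and $t$. Then $\sum_jw_j\le1$.

Take uniform strings $u^1,u^2$, jointly independent of $x$, whose coordinate pairs are independent with correlation $\rho$. Draw $s^1$ and $s^2$ independently from the conditional laws of $s$ given $(x,u^1)$ and $(x,u^2)$. Then
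\[
I(x;s^1,s^2)\le H(s^1|u^1)+H(s^2|u^2)=o(m),
\]
so (\ref{eq:iso}) gives $\sum_j\rho^jw_j=\rho+o(1)$. Taking $\rho=0$ yields $w_0=o(1)$, and then $\rho=1/2$ yields $w_1=1-o(1)$.

If $|g|\le1$ and $g$ has weight $1-\eta$ on level one, then $\|g-\sgn g\|_2^2\le\eta$. Applying the Friedgut--Kalai--Naor theorem to $\sgn g$ shows that $g$ has correlation $1-O(\sqrt\eta)$ with some $\pm u_i$. After averaging over $x$ and $t$, we obtain maps $\pi_x:[m]\to[m]$ and signs $\epsilon_x(t)$ such that
\[
B\approx\theta_x(u),\qquad\text{where }\theta_x(u)_t=\epsilon_x(t)\,u_{\pi_x(t)} .
\]

{\em Step 3: $\pi_x$ can be made a permutation.} Let $s^2$ be a copy of $s^1=s$ over $(x,B)$. Then
\[
I(x;s^1,s^2)\le I(x;s)+I(x;s|B)\le2k .
\]
Since $B^1=B^2$, (\ref{eq:iso}) gives $s^1\approx s^2$. Hence $H(s|x,B)\le H(s^1|s^2)=o(m)$, and so $H(B|x)\ge m-o(m)$. On the other hand, Step 2 gives
\[
H(B|x)\le\E|\pi_x([m])|+o(m).
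\]
We can therefore make $\pi_x$ a permutation by changing it at $o(m)$ places on average. After this change, $B\approx\theta_x(u)\approx\theta_x(s)$.

{\em Step 4: the permutation reveals little about $x$.} Let $x'$ be a copy of $x$ over $s$. Then $I(x;x')\le k$, $H(s|x,x')\ge m-3k$, and $\theta_x(s)\approx B\approx\theta_{x'}(s)$. By Marton's inequality there is a uniform $u'\approx s$ independent of $(x,x')$, and so $\theta_x(u')\approx\theta_{x'}(u')$. At any $t$ where the signed permutations $\theta_x$ and $\theta_{x'}$ differ, these two strings differ with probability at least $1/2$. Thus $\theta_x$ and $\theta_{x'}$ differ at $o(m)$ places on average.

Now keep the joint law of $(x,x')$, but let $x'$ be conditionally independent of $(M,s,u)$ given $x$. Write $\theta=\theta_{x'}$ and $\pi=\pi_{x'}$. Then $u$ is independent of $(x,x')$, $s\approx u$, and $B\approx\theta(u)$. Put
\[
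K_\sigma(u)=\{i:u_i=\sigma\},\qquad L_\sigma(u)=\{t:\theta(u)_t=\sigma\}.
\]
These differ from the sets in (\ref{eq:A}) at $o(m)$ places on average, and $H(s|u)=o(m)$. Therefore
\begin{equation}
\label{eq:KL}
H(\xi_{K_\sigma(u)}\mid\Xi_{L_\sigma(u)},u,x')=o(m).
\end{equation}
Using both signs gives $H(\xi|\Xi,x')=o(m)$. Since $H(\xi|x')\ge m-2k$, it follows that
\begin{equation}
\label{eq:dense}
H(\Xi|x')\ge m-o(m).
\end{equation}

{\em Step 5: the bits match.} For each value of $x'$, with entropies conditioned on that value, define
\[
f(K,L)=H(\xi_K,\Xi_L)-|K|+m-H(\xi).
\]
This function is submodular, and $f(K,L)\ge H(\Xi_L|\xi_K)\ge0$. So its value on the union or intersection of two pairs is at most the sum of its values on them. By (\ref{eq:KL}), $\E f(K_\sigma(u),L_\sigma(u))=o(m)$.

Take independent uniform $u^1,\dots,u^j$, and let $S$ be the set of $i$ with $u^1_i=\dots=u^j_i$. It contains each $i$ independently with probability $\gamma=2^{1-j}$. Moreover,
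\[
S=\bigcup_\sigma\bigcap_hK_\sigma(u^h),\qquad
\pi^{-1}S=\bigcup_\sigma\bigcap_hL_\sigma(u^h).
\]
Consequently $H(\Xi_{\pi^{-1}S}|\xi_S,S,x')\le 2j\cdot o(m)$.

Let $D=(x',S,\xi_S,\Xi_{\pi^{-1}S})$. Let $D_t$ be the same tuple with $S\setminus\{\pi(t)\}$ in place of $S$; it is a function of $D$. The event $\pi(t)\in S$ has probability $\gamma$ and is independent of $(D_t,x)$. By the chain rule,
\[
H(\Xi_{\pi^{-1}S}|\xi_S,S,x')\ge\gamma\sum_tH(\Xi_t|D_t,\xi_{\pi(t)}).
\]
Also $I(x;D|x')\le2\gamma m$. Letting $j\to\infty$ slowly enough and using (\ref{eq:dense}), we obtain
\[
\sum_t\big[H(\Xi_t|D,\xi_{\pi(t)})+1-H(\Xi_t|D)\big]=o(m).
\]

If two random bits satisfy $H(A|A')=0$ and $H(A)=1$, then $A\oplus A'$ is constant. By compactness, for every $\eta>0$ there is a constant $\kappa$ such that all pairs of bits satisfy
\[
H(A\oplus A')\le\eta+\kappa\,[H(A|A')+1-H(A)].
\]
Put $c_t=X_t\oplus x_{\pi(t)}$ and apply this inequality conditionally on $D$. It gives $H(c(\omega)|D)=o(m)$, and so $H(c(\omega)|x')=o(m)$. The permutation $\pi$ does not depend on $\omega$. Thus $\Lambda=(x',c)$ has the required properties.
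\end{IEEEproof}

\subsubsection{Neighbors read the same bits}
Given $\Lambda$, each prober is offered every card exactly once, up to known bit flips. Call card $i$ {\em bad for $e$} if the forward and backward probes of its table $e$ have different index pairs $(\alpha,\beta)$. Let $N_e$ be the number of such cards. Let $V^e_i\in\{0,1\}^2$ be the index pair of the backward probe of table $e$ on card $i$.

We have $I(M;x|\Lambda)\le I(M;x)\le k$, so $H(x|M,\Lambda)\ge4dm-o(m)$. Given $\Lambda$, the records $\Tf_e,\Tb_e$ reveal at least $2m+N_e$ bits of $x$. By (\ref{eq:B}),
\[
H(x|M,\Lambda)\le2m+o(m)+(4dm-2m-\E N_e).
\]
Hence $\E N_e=o(m)$. Given $(x,\Lambda)$, the strings $V^e$ and $\Tb_e$ determine each other. So (\ref{eq:C}) gives
\[
H(V^e|x,\Lambda)=H(\Tb_e|x)\ge2m-o(m).
\]

By Markov's inequality we can {\em fix a value of $\Lambda$} such that, conditionally on it and for all $e$,
\begin{equation}
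\label{eq:fixed}
\begin{aligned}
I(M;x)&\le2k,& H(x)&\ge4dm-o(m),\\
\E N_e&=o(m),& H(V^e|x)&\ge2m-o(m).
\end{aligned}
\end{equation}
We work with this conditional law from now on. The permutations and the flips are now constants.

\subsubsection{The price of a prediction}
For a set $K$ of bit positions, let $\mu_x(K)$ be the probability that an independent sample of the cards agrees with $x$ on $K$. For a random set $K$, which may depend on $x$, put
\[
\Phi(K)=\E[-\log\mu_x(K)].
\]

\begin{claim}
\label{claim:tree}
Let $\Delta$ be a finite random variable. Suppose that a deterministic procedure is given $(M,\Delta)$ and reads bits of $x$ adaptively. Suppose that with probability one it reads exactly a set $K'$, and then outputs a set $K\supseteq K'$ and the correct values $x_K$. Then
\[
\Phi(K)\le\Phi(K')+H(\Delta)+I(M;x).
\]
\end{claim}

\begin{IEEEproof}
For fixed $(M,\Delta)$ the procedure is a decision tree. Let $\psi(M,\Delta,x)=\mu_x(K')/\mu_x(K)$ if its output on $x$ is correct, and let $\psi=0$ otherwise. Under the marginal law of $x$, each leaf contributes at most its own probability to the mean of $\psi$. So this mean is at most one.

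Put $\Psi(M,x)=\sum_z\Pr(\Delta=z)\,\psi(M,z,x)$. Its mean under the product of the marginals of $M$ and $x$ is at most one. By Jensen's inequality, $\E\log\Psi\le I(M;x)$ under their joint law. Keeping only the term of the sum with $z=\Delta$ gives $\E\log\Psi\ge\Phi(K)-\Phi(K')-H(\Delta)$.
\end{IEEEproof}

\subsubsection{Common subsequences are short}
Let $\ell=\max\{1,\lceil2k\rceil\}$. An {\em $e$-block} is a set of $\ell$ cards that probers $e$ and $e+1$ meet in the same relative order.

On an $e$-block, the two queries to a card predict the two bits that are about to be read. This alone is no contradiction, because $x$ may lack $o(m)$ bits of entropy, and $o(m)$ can be far larger than $\ell$. We show instead that the predictions force a loss of entropy in the bits that are {\em not} read, and that these losses add up over the blocks. Bounding the number of predictable coordinates of a nearly uniform string is in the spirit of \cite{MW}.

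\begin{claim}
\label{claim:blocks}
If $I_1,\dots,I_J$ are disjoint $e$-blocks, then $J\ell=o(m)$.
\end{claim}

\begin{IEEEproof}
Write $V=V^e$. If card $i$ is not bad for $e$, let $W_i$ be the positions of the two bits of its table $e$ that neither prober reads. If it is bad, let $W_i=\emptyset$. Let $K_j$ be the set of all $4dm$ positions, with $W_i$ removed for each $i\in I_1\cup\dots\cup I_j$. Every bit read by prober $e$ or $e+1$ lies in every $K_j$.

{\em The total drop in $\Phi$.} We have $\Phi(K_0)=H(x)$. To bound $\Phi(K_J)$, let $\Delta$ list the values of the bits in $K_J$. It lists first those read by the two probers, in the order in which a simulation first needs them, and then the rest in a fixed order. From $(M,\Delta)$ one recovers $K_J$ and $x_{K_J}$ without reading anything. Also $H(\Delta)\le\E|K_J|+\log(4dm+1)$. Claim~\ref{claim:tree} and (\ref{eq:fixed}) give $\Phi(K_J)\le4dm-2J\ell+o(m)$. Therefore
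\begin{equation}
\label{eq:drop}
\Phi(K_0)-\Phi(K_J)\ge2J\ell-o(m).
\end{equation}

{\em Exchanging read and unread bits.} Let $D_j$ consist of $x$ and the sets $W_i$ for $i\in I_1\cup\dots\cup I_{j-1}$. Put $\eta_j=2\ell-H(V_{I_j}|D_j)$. Each $W_i$ is determined by $V_i$ and the set of bad cards, and that set has entropy $o(m)$. So the chain rule and (\ref{eq:fixed}) give $\sum_j\eta_j=o(m)$.

Let $\overline V$ be the bitwise complement of $V$. Apply Marton's inequality to both $V_{I_j}$ and $\overline V_{I_j}$, given $D_j$, and join the two couplings through the uniform string. We obtain variables $(V^*_i,W^*_i)_{i\in I_j}$ that have the same conditional law as $(V_i,W_i)_{i\in I_j}$ given $D_j$, and that satisfy
\[
\E\,d_H(V^*_{I_j},\overline V_{I_j})\le2\sqrt{\ell\eta_j}.
\]
Let $K_j^*=K_{j-1}\setminus\bigcup_{i\in I_j}W_i^*$. Then $(x,K_j^*)$ and $(x,K_j)$ have the same law, so $\Phi(K_j^*)=\Phi(K_j)$.

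Call $i\in I_j$ {\em regular} if $W_i$ and $W_i^*$ are nonempty and $V_i^*=\overline V_i$. For a regular card, $W_i^*$ consists of exactly the two bits that both probers read. By the Cauchy--Schwarz inequality, the expected number of irregular cards in all the blocks is at most
\[
2\,\E N_e+2\sqrt{m\textstyle\sum_j\eta_j}=o(m).
\]
Let $\Delta_j$ record which cards of $I_j$ are regular. For each irregular card, let it also give $W_i^*$ and all four bits of table $e$. This is one symbol per card from a fixed alphabet, and on average all but $o(m)$ of the symbols say ``regular.'' By concavity of entropy, $\sum_jH(\Delta_j)=o(m)$.

{\em The drop in one block.} Given $(M,\Delta_j)$, simulate probers $e$ and $e+1$ as follows. Take the cards of $I_j$ in their common order. For each card $i$, advance both probers to the slots in which they are offered $i$. Both of their queries to its table $e$ are then known.

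If $i$ is regular, the two probes have the same index pair $(\alpha,\beta)$. By (\ref{eq:FG}), the first components of the queries are $\alpha$ and $\beta$. The second components then give $a_\alpha$ and $b_\beta$, after correcting for the known flips. So the simulation learns these two bits without reading them. If $i$ is irregular, it takes the table from $\Delta_j$. Every other bit that the probers need is read from $x$, and all such bits lie in $K_j^*$.

After the last card of $I_j$, run both probers to the end. The sets $K_{j-1}$ and $K_j^*$ are now known. Read the remaining bits of $K_j^*$. The procedure has read exactly $K_j^*$, and it knows $x$ on all of $K_{j-1}$. Claim~\ref{claim:tree} gives
\[
\Phi(K_{j-1})\le\Phi(K_j)+H(\Delta_j)+2k .
\]
Sum over $j$ and compare with (\ref{eq:drop}). Since $2k\le\ell$, we get $2J\ell\le J\ell+o(m)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:gap}]
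For each $e$, choose a maximal family of disjoint $e$-blocks, and delete all cards in these families. By Claim~\ref{claim:blocks}, $m-o(m)$ cards remain, and they contain no $e$-block for any $e$.

If $d$ is even, then $k\to0$, so eventually $\ell=1$. Every single card is then a block, a contradiction.

Let $d$ be odd. Label each remaining card $i$ by a vector in $[\ell-1]^{\Zd}$. Its entry $e$ is the greatest length of a sequence of remaining cards that ends in $i$ and occurs in the orders of both prober $e$ and prober $e+1$. The relative order of two cards cannot alternate all the way around an odd cycle. So some neighbors $e,e+1$ meet the two cards in the same order, and the labels differ in entry $e$. Hence
\[
m-o(m)\le(\ell-1)^d\le(2k)^d=o(m),
\]
again a contradiction.
\end{IEEEproof}

\subsection{Putting it all together}

Let $d$ be odd, take $\delta$ from Proposition~\ref{prop:gap}, and let $r$ be so large that $r-C\le\delta$. Then $\Gamma\le nC+\delta m$. Consider a code without help that succeeds with probability at least $2^{-k}$. If the proposition applies, then $\log|\cM|\le nC$. Otherwise $m\le\max\{1/\delta,(k/\delta)^d\}$, and we use $\log|\cM|\le\Gamma+k$. In both cases,
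\begin{equation}
\label{eq:final}
\log|\cM|\le nC+1+k+\delta^{1-d}k^d .
\end{equation}

A reliable code with $k_n$ bits of help yields, by guessing, a code without help that succeeds with probability at least $2^{-k_n-1}$. So (\ref{eq:final}) proves (a). At a rate $R>C$, (\ref{eq:final}) forces $k=\Omega(n^{1/d})$, which is the upper bound in (c). Guessing the advice in the code of part (b) gives the matching lower bound for $R<r$. This completes the proof of Theorem~\ref{the:main}.

For even $d$ and $r$ chosen in the same way, the argument gives $\log|\cM|\le nC+2$ whenever $k\le\delta$. The capacity is again $C$, but now the code of Section~\ref{sec:code} exceeds it with a bounded number of 1-bit channels. If these are added one at a time, as in \cite{LE}, one of them increases the average-error capacity. The parity of the cycle thus decides whether the threshold is bounded or polynomial.

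\section{Conclusions}

We have shown that the number of bits needed to increase the capacity of a finite-alphabet memoryless network can grow as $n^{1/d}$, for any odd $d\ge3$. Infinitely many distinct behaviors therefore lie between the very weak and the weak edge removal properties. Correspondingly, the success probability above capacity can vanish as a stretched exponential.

Our construction gives no exponent above $1/3$ and no unbounded threshold slower than every power of $n$. We do not know whether thresholds such as $n^{0.99}$ or $\log n$ occur, or whether the behavior found here is possible in networks of independent point-to-point links.

\end{document}
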